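# A Short Proof of Finite Termination for Kim-Dandurand Branching on Bounded Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof that the branching method of Kim and Dandurand for the dual decomposition of stochastic mixed-integer programs processes finitely many nodes whenever its dispersion tolerance is positive. The assumptions are those used in the original proof: bounded scenario sets, positive probabilities, and master solutions supported on distinct vertices. We show that every branching constraint cuts off a column of the parent node by a fixed distance. An infinite path in the search tree would therefore produce a bounded sequence with no convergent subsequence. The argument covers integer and continuous branching, does not use the Upper Bound Theorem, and needs no estimates on the bounding intervals of the nodes.

**Keywords** stochastic mixed-integer programming · branch-and-bound · dual decomposition · finite termination

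**Mathematics Subject Classification** 90C11, 90C15, 90C57

## 1 Introduction

Dual decomposition bounds a stochastic mixed-integer program (SMIP) by giving each scenario its own copy of the first-stage decision and relaxing the requirement that the copies agree. We consider SMIPs of the form

$$
\min_{x_j,y_j}\Big\{\sum_{j\in\mathcal J}p_j\,(c^Tx_j+d_j^Ty_j)\ :\ x_1=\cdots=x_N,\quad (x_j,y_j)\in G_j\ \ \forall j\in\mathcal J\Big\},\tag{1}
$$

where $\mathcal J:=\{1,\dots,N\}$ indexes the scenarios, the $p_j$ are their probabilities, and

$$
G_j:=\{(x,y)\in X\times Y:\ Ax\ge b,\ \ T_jx+W_jy\ge h_j\}.
$$

The two linear systems have $m_1$ and $m_2$ rows and include any variable bounds. The sets $X\subseteq\mathbb R^{n_1}$ and $Y\subseteq\mathbb R^{n_2}$ require designated coordinates to be integers.

Because the Lagrangian bound may leave a gap, it is usually embedded in a branch-and-bound method. Carøe and Schultz [2] branch on first-stage variables, including continuous ones, at the average of the scenario solutions. Belyak and Oliveira [1] adapt that method to nonconvex quadratic problems and refer to [2] for its termination. Lulli and Sen [5] apply branch-and-price to the Dantzig-Wolfe reformulation. Kim and Dandurand [4] combine the two approaches: they branch on first-stage variables only, and they take the branching point and index from the Dantzig-Wolfe master solution.

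The main theorem of [4], its Proposition 3, states that this method terminates finitely for every positive tolerance, even when the two children of a continuous branching have no gap between them. (Statement numbers and comparisons refer to the manuscript of [4] dated January 23, 2020.) Its proof, the only one we know of, rests on four auxiliary statements. Two bound a dispersion measure in terms of the endpoints of a node's intervals, one counts vertices by McMullen's Upper Bound Theorem [6], and one compares two dispersion measures. The lengths of the intervals are then shown to decrease.

In this work we follow the columns that branching discards, rather than the intervals that it keeps. The contributions are as follows.

- We prove the theorem under the assumptions used in [4], namely bounded sets $G_j$, positive probabilities, and distinct vertex columns. The only auxiliary statement is an elementary count of tight constraints.
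- We derive termination from a single property shared by integer and continuous branching: each child misses a column of its parent by a fixed distance.

Several ingredients are borrowed. The use of a node-independent vertex count to bound the largest master weight, and hence to compare the two dispersion measures, is due to [4]. The equality of the mean positive and negative deviations from an average is standard, and a form of it occurs in the proof of [4, Lemma 1]. Identifying a vertex by its tight constraints is textbook linear programming. The closing compactness argument is the classical one for cutting-plane methods, as in Kelley [3].

Section 2 states the method and the assumptions. Section 3 contains the proof and two remarks on its scope. Section 4 concludes.

## 2 Branch-and-Bound Method with Dual Decomposition

This section recalls the method of [4] in the detail needed for the proof.

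### 2.1 Node Subproblems

A node $\mathcal N$ is specified by the bounds on $x$ imposed along its path from the root. These bounds are the same for all scenarios, and $G_j^{\mathcal N}$ denotes the set of points of $G_j$ that satisfy them.

Unless the node is discarded as infeasible, solving its relaxation yields a lower bound $z^{\mathcal N}$ and a solution of the Dantzig-Wolfe restricted master problem. For each scenario $j$, this solution consists of finitely many *columns* $(x_j^l,y_j^l)\in G_j^{\mathcal N}$ and weights $\hat\alpha_j^l\ge0$ such that

$$
\sum_l\hat\alpha_j^l=1,\qquad \sum_l\hat\alpha_j^l\,(x_j^l,y_j^l)=(\hat x,\hat y_j),\tag{2}
$$

with $\hat x$ common to all scenarios. In particular,

$$
\sum_{j,l}p_j\hat\alpha_j^l=1,\qquad \sum_{j,l}p_j\hat\alpha_j^l\,x_j^l=\hat x.\tag{3}
$$

In [4] these data come from a proximal bundle method. How they are computed plays no role below.

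**Assumption 1** *For every $j\in\mathcal J$:*

*(a) the set $G_j$ is bounded and $p_j>0$;*

*(b) at every node $\mathcal N$, the columns of scenario $j$ with positive weight are distinct vertices of $\operatorname{conv}(G_j^{\mathcal N})$.*

These conditions are not displayed in the statement of [4, Proposition 3], but its proof uses all of them. Boundedness is invoked in [4, Lemma 2]. The proof of [4, Proposition 2] needs $p_j>0$ to obtain a positive constant, and it uses (b) to bound the largest weight below by the reciprocal of the number of vertices. Remark 2 shows that (b) cannot simply be deleted.

### 2.2 Kim-and-Dandurand Branching Method

For each scenario choose $l(j)\in\arg\max_l\hat\alpha_j^l$, and call the corresponding column the *leading column*. Write $x_{ij}^l$ for the $i$th coordinate of $x_j^l$. For $i=1,\dots,n_1$, the method uses the dispersion measures

$$
\hat\sigma_i:=\max_jx_{ij}^{l(j)}-\min_jx_{ij}^{l(j)},\qquad
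\rho_i:=\sum_{j,l}p_j\hat\alpha_j^l\,|x_{ij}^l-\hat x_i|.\tag{4}
$$

The first decides whether to branch, and the second selects the branching index. Each of the two children inherits the bounds of its parent and receives one side of one of the disjunctions

$$
x_i\le\lfloor\hat x_i\rfloor\quad\text{or}\quad x_i\ge\lceil\hat x_i\rceil,\tag{5}
$$

$$
x_i\le\hat x_i-\epsilon_{\rm BB}\quad\text{or}\quad x_i\ge\hat x_i+\epsilon_{\rm BB}.\tag{6}
$$

The steps are listed in Algorithm 1. We omit the update of the global lower bound, which does not affect the search.

**Algorithm 1** (Algorithm 4 of [4])

Given $\epsilon$ and $\epsilon_{\rm BB}$, set $z_{\rm UB}\leftarrow\infty$ and let the list $\mathcal T$ contain only the root. Repeat the following steps until $\mathcal T$ is empty.

1. Remove any node $\mathcal N$ from $\mathcal T$ and solve its relaxation. If it is infeasible, skip steps 2 and 3.
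2. If $(\hat x,\hat y_j)\in X\times Y$ for all $j$, or if $\max_i\hat\sigma_i=0$, set $z_{\rm UB}\leftarrow\min\{z_{\rm UB},z^{\mathcal N}\}$.
3. Otherwise, if $\max_i\hat\sigma_i>\epsilon$ and $z^{\mathcal N}<z_{\rm UB}$, add two children to $\mathcal T$ as follows. Let $\mathcal F$ be the set of indices of integer first-stage variables for which $\hat x_i\notin\mathbb Z$.
   - If $\mathcal F\ne\emptyset$, use (5) with $i\in\arg\max_{r\in\mathcal F}\rho_r$.
   - If $\mathcal F=\emptyset$, use (6) with $i\in\arg\max_{1\le r\le n_1}\rho_r$.

## 3 Finite Termination

We first bound the number of vertices uniformly over the nodes.

**Lemma 1** *If the sets $G_j$ are bounded, there is a positive integer $V$ such that $\operatorname{conv}(G_j^{\mathcal N})$ has at most $V$ vertices for every $j$ and every $\mathcal N$.*

*Proof* Only the tightest lower and upper bound on each $x_i$ matter, so $G_j^{\mathcal N}$ is defined by integrality and at most $m:=m_1+m_2+2n_1$ inequalities. A vertex $w$ of its convex hull lies in $G_j^{\mathcal N}$. If $w'\in G_j^{\mathcal N}$ has the same integer variables and the same tight inequalities as $w$, then $w\pm\tau(w'-w)\in G_j^{\mathcal N}$ for small $\tau>0$, which forces $w'=w$. Hence $V:=\kappa2^m$ works, where the positive integer $\kappa$ bounds the number of values taken by the vector of integer variables on the bounded set $\bigcup_jG_j$. □

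The case $\epsilon_{\rm BB}=0$ of the next statement is [4, Proposition 3].

**Proposition 1** *Under Assumption 1, Algorithm 1 applied to problem (1) with $\epsilon>0$ and $\epsilon_{\rm BB}\ge0$ terminates after processing finitely many nodes.*

*Proof* Put $p_{\min}:=\min_jp_j$ and $\delta:=\min\{1,\ p_{\min}\epsilon/(4V)\}$. We claim that *whenever a node is branched, each of the two new constraints is violated by at least $\delta$ at some column of that node.*

Suppose that (5) is used. The fractional number $\hat x_i$ is an average of the integers $x_{ij}^l$, so one of them is at least $\lceil\hat x_i\rceil$ and another is at most $\lfloor\hat x_i\rfloor$. Each constraint is therefore violated by at least $1$.

Suppose that (6) is used. Some index $r$ has $\hat\sigma_r>\epsilon$, so some leading column differs from $\hat x$ by more than $\epsilon/2$ in coordinate $r$. By Lemma 1 and Assumption 1(b), its weight $p_j\hat\alpha_j^{l(j)}$ is at least $p_{\min}/V$. Since $i$ maximizes $\rho$,

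$$
\rho_i\ \ge\ \rho_r\ >\ \frac{p_{\min}}{V}\cdot\frac{\epsilon}{2}\ \ge\ 2\delta.\tag{7}
$$

By (3), the deviations $x_{ij}^l-\hat x_i$ have weighted mean zero. The positive ones and the negative ones thus each contribute $\rho_i/2>\delta$ to $\rho_i$. As the weights sum to one, some deviation exceeds $\delta$ and another is below $-\delta$. This proves the claim.

If infinitely many nodes are processed, the search tree, being binary, contains an infinite path $\mathcal N^0,\mathcal N^1,\dots$. Let $v^t$ be the first-stage part of a column of $\mathcal N^t$ that violates the new constraint of $\mathcal N^{t+1}$ by at least $\delta$. All columns of later nodes on the path satisfy that constraint, so

$$
\|v^s-v^t\|_\infty\ge\delta\qquad\text{for all }s>t.
$$

The bounded sequence $(v^t)$ then has no convergent subsequence, a contradiction. □

The indices $i$ and $r$ in (7) may differ. Thus we do not need to suppose, as the proof of [4, Proposition 3] does, that the tolerance is exceeded at the branching index itself.

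The two remarks below concern the role of Assumption 1(b) and are not part of the proof.

*Remark 1* Assumption 1(b) and Lemma 1 serve only to give $\hat\alpha_j^{l(j)}\ge1/V$. The proof therefore also applies to arbitrary columns in $G_j^{\mathcal N}$, including repeated, nonvertex, or suboptimal ones, provided that the number of positive weights per scenario is bounded independently of the node. This holds if the number of generated columns is capped. It also holds, with $V=n_1+1$, if the master solution is basic, since the vectors $(x_j^l,1)$ with positive weight in a given scenario are then linearly independent. Moreover, agreement among the scenarios in (2) is used only through (3). The scenario averages may therefore disagree, as after an inexact solve, if $\hat x$ is defined by (3).

*Remark 2* If the master solution may be any optimal one, some restriction on the weights is necessary. Take two equally likely scenarios with $G_1=G_2=[0,1]\times\{0,1\}$, where $x$ is continuous and $y$ is binary. Let all costs be zero, $\epsilon=1/2$, and $\epsilon_{\rm BB}=0$. At a node of depth $t\ge0$ with interval $[L,U]$, put $\eta:=4^{-(t+1)}$ and return the following optimal master solution.

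- Scenario 1 puts weight $\eta$ on $(U,0)$ and spreads the rest over copies of $(L,0)$, each with weight less than $\eta$.
- Scenario 2 puts weight $\eta$ on $(U,1)$ and weight $1-\eta$ on $(L,0)$.

Then $\hat x=L+\eta(U-L)$, $\hat\sigma_1=U-L>0$, and $\hat y_2=\eta$ is fractional, so $z_{\rm UB}$ is never updated. Along the path of right children, the width stays at least $1-\sum_{t\ge0}4^{-(t+1)}=2/3>\epsilon$. Hence the algorithm does not terminate. This example concerns the freedom to split weight among repeated columns. We do not claim that a particular bundle implementation behaves this way.

## 4 Summary and Directions of Future Work

We have proved the finite termination theorem of Kim and Dandurand under the assumptions used in their proof: bounded scenario sets, positive probabilities, distinct vertex columns, and a positive tolerance. Every branching constraint cuts off a column by at least $\delta$, and this can happen only finitely often along a path.

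Like the constant in [4], our $\delta$ depends on $p_{\min}\le1/N$. The argument therefore does not bound the size of the search tree independently of the number of scenarios. Whether such a bound holds for this branching rule, for instance with basic master solutions, is a question that we leave open.
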